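\documentclass[a4paper, oneside, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper, margin=2.7cm]{geometry}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\EL}{\mathrm{EL}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title[Relative excess and entropy loss]{Relative excess and entropy loss of non-streamed asymmetric numeral systems}
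\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Steiner, De Vita, and Bezati build tables for asymmetric numeral systems by minimising discrepancy. We determine asymptotically how well any table can perform in their bijective, non-streamed encoder, for a fixed memoryless source $f$ whose probabilities are not all integer powers of one number. As $D\to\infty$, the least entropy loss per message at discrepancy at most $D$ is asymptotic to $\frac12\sum_\rho D^{2\Re\rho-2}|\rho|^{-2}$ nats, where $\rho\ne1$ runs over the solutions of $\sum_s f(s)^\rho=1$. We also find the asymptotics of the least relative excess. For almost every source on $k$ symbols, the least loss is $(\log D)^{-(k-1)+o(1)}$, and the relative excess can tend to $1$ with discrepancy $O(N/(\log N)^c)$ after $N$ entries if $c<k/2$, but not if $c>k/2$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
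\tableofcontents

\section{Introduction}\label{sec:intro}

Duda's asymmetric numeral systems \cite{Dud09,Dud13} store a whole message in one integer. The encoder is determined by a labelling of the non-negative integers with symbols, and the usual advice is to spread each symbol as evenly as possible. We ask how good such a labelling can be when the integer is allowed to grow, and how even the best labellings are.

Let $\cS$ be a set of $k\ge2$ symbols with positive probabilities $f(s)$ and entropy $H=-\sum_s f(s)\log f(s)$. Logarithms are natural. An \emph{allocation} is a map $A:\ZZ_{\ge0}\to\cS$ that takes every value infinitely often. We write $n(s,N)$ for the number of occurrences of $s$ among $A[0],\dots,A[N-1]$, and put
\begin{equation}
d(s,N)=f(s)N-n(s,N).
\end{equation}
The \emph{discrepancy} of $A$ is $\sup_{s,N}|d(s,N)|$. A \emph{table of length $Q$} is a $Q$-periodic allocation with $n(s,Q)=f(s)Q$ for all $s$. Its discrepancy is at most $Q$. Words $w\in\cS^*$ are encoded by
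\begin{equation}\label{eq:iota}
\iota(\eps)=0,\qquad \iota(sw)=\min\{N \mid n(s,N)=\iota(w)+1\},
\end{equation}
where $\eps$ is the empty word. This is the map $w\mapsto\widetilde C(w,0)$ of Steiner--De Vita--Bezati \cite[\S5.2]{SDB25}. Each step differs from Duda's by a shift of one, which makes $\iota:\cS^*\to\ZZ_{\ge0}$ a bijection.

The algorithms of \cite{SDB25} produce allocations of discrepancy at most $1$. In the language of the chairman assignment problem, Meijer \cite{Mei73} and Tijdeman \cite{Tij80} had shown that every probability vector admits a sequence with
\begin{equation}\label{eq:tijdeman}
\sup_{s,N}|d(s,N)|\le 1-\frac1{2k-2}<1 .
\end{equation}
For the unshifted encoder, \cite[Theorem 1.3]{SDB25} deduces that the expected number of bits per symbol on words of length $m$ is within $O(1/m)$ of the entropy. Yamamoto--Iwata \cite{YI24} give upper bounds of the same order for the binary and ranged variants. The coefficient of $1/m$ is where one allocation differs from another. Finding it too expensive to compare numerically, the authors of \cite{SDB25} introduce and plot the \emph{relative excess}
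\begin{equation}
\RE_A(p)=\frac1{|\cS^*_p|}\max_{w\in\cS_p^*}\iota(w),\qquad \cS_p^*=\{w\in\cS^*\mid f(w)\ge p\},
\end{equation}
where $f(s_1\cdots s_m)=f(s_1)\cdots f(s_m)$. Its ideal limit as $p\to0$ is $1$. We know of no earlier lower bound for either quantity in terms of the discrepancy or the table length. The results of Kosolobov \cite{Kos22} and Yamamoto--Iwata \cite{YI26} on redundancy concern the stream variant, which we do not treat.

Let $r\le k$ be the dimension of the $\mathbb Q$-span of the numbers $\log f(s)$. We assume throughout that $r\ge2$, which means that the probabilities are not all integer powers of one number. The source is fixed, and implied constants may depend on it. If $A$ has finite discrepancy, then by Proposition~\ref{prop:limits} the limits
\begin{equation}\label{eq:limits}
\EL(A)=\lim_{m\to\infty}\Bigl(\sum_{w\in\cS^m}f(w)\log\iota(w)-mH+\log H\Bigr),\qquad \RE(A)=\lim_{p\to0}\RE_A(p)
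\end{equation}
exist, with $\EL(A)\ge0$ and $\RE(A)\ge1$. We call $\EL(A)$ the \emph{entropy loss}. It is a loss per message, and Remark~\ref{rem:bits} translates it into bits. Let $\EL_D$ and $\RE_D$ be the infima of these quantities over all allocations of discrepancy at most $D$.

Our first result expresses $\EL_D$ through the set $\cZ$ of complex solutions $\rho\ne1$ of $\sum_s f(s)^\rho=1$.

\begin{theorem}\label{thm:loss}
Let $r\ge2$. As $D\to\infty$,
\begin{equation}\label{eq:main-loss}
\EL_D\sim\frac12\sum_{\rho\in\cZ}\frac{D^{2\Re\rho-2}}{|\rho|^2}.
\end{equation}
If $f$ is rational and $D$ runs through the common denominators of the $f(s)$, the same formula holds for the least entropy loss of a table of length $D$.
\end{theorem}

The least relative excess exceeds $1$ by about the square root of this quantity.

\begin{theorem}\label{thm:excess}
Let $r\ge2$. As $D\to\infty$,
\begin{equation}\label{eq:main-excess}
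\RE_D-1\sim\sup_{0<p\le1/D}\bigl(Hp\,|\cS_p^*|-1\bigr)
\end{equation}
and
\begin{equation}\label{eq:main-sqrt}
(\log\log D)^{-k-1}\ll\frac{\RE_D-1}{\sqrt{\EL_D}}\ll(\log\log D)^{k+1}.
\end{equation}
For rational $f$, the same holds for tables of length $D$, as in Theorem~\ref{thm:loss}.
\end{theorem}

One explicit family of allocations attains both \eqref{eq:main-loss} and \eqref{eq:main-excess}. The sum in \eqref{eq:main-loss} tends to zero, but very slowly.

\begin{corollary}\label{cor:size}
Let $r\ge2$ and $D\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item We have $\EL_D\gg(\log D)^{-(r-1)}$.
\item For Lebesgue-almost every $f$,
\[
\EL_D=(\log D)^{-(k-1)+o(1)},\qquad \RE_D=1+(\log D)^{-(k-1)/2+o(1)}.
\]
\item If $f$ is rational, there are $c,C>0$ such that, for all small $\epsilon>0$, the shortest table with entropy loss at most $\epsilon$ has length between $\exp(c\,\epsilon^{-1/(r-1)})$ and $\exp(\epsilon^{-C})$.
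\end{enumerate}
\end{corollary}

In particular, no allocation of finite discrepancy reaches the ideal value of either quantity. To reach relative excess $1$, the discrepancy has to come close to the trivial bound $|d(s,N)|\le N$.

\begin{theorem}\label{thm:threshold}
Let $r\ge2$. Every allocation with
\begin{equation}\label{eq:threshold}
\max_s|d(s,N)|=o\bigl(N(\log N)^{-r/2}\bigr)
\end{equation}
has $\liminf_{p\to0}\RE_A(p)>1$. For almost every $f$, we have $r=k$, and there is an allocation with $\RE_A(p)\to1$ and $\max_s|d(s,N)|\le N(\log N)^{-k/2+o(1)}$.
\end{theorem}

Finally, as the source varies, the cost of insisting on discrepancy $1$ is unbounded, even on two symbols.

\begin{proposition}\label{prop:example}
Let $q\ge3$ be an integer and $f=(1-\frac1q,\frac1q)$. Every allocation of discrepancy at most $1$ has
\[
\RE(A)\ge\tfrac15\log q,\qquad \EL(A)\ge\log\log q-4 .
\]
For the same source, there are tables with $\RE(A)-1$ and $\EL(A)$ both arbitrarily small.
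\end{proposition}

\subsection{Sorted allocations}

A best one-to-one code lists the words by decreasing probability; see for instance \cite{AO94}. Such a list is itself an asymmetric numeral system, whose allocation records the first letter of each word. Table~\ref{table:sorted} gives an example. Sorting by probability also underlies the heuristic of Dub\'e--Yokoo \cite{DY19} for the stream variant. Our tables are truncations of the sorted allocation.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c||c|c|c|c|cc|c|ccc|c|c}
$N$&1&2&3&4&5&6&7&8&9&10&11&12\\\hline
$A[N-1]$&$a$&$a$&$b$&$a$&$a$&$b$&$a$&$a$&$b$&$a$&$a$&$b$\\
$w=\iota^{-1}(N)$&$a$&$a^2$&$b$&$a^3$&$ab$&$ba$&$a^4$&$aab$&$baa$&$aba$&$a^5$&$b^2$\\
$f(w)$&$\frac23$&$\frac49$&$\frac13$&$\frac8{27}$&$\frac29$&$\frac29$&$\frac{16}{81}$&$\frac4{27}$&$\frac4{27}$&$\frac4{27}$&$\frac{32}{243}$&$\frac19$
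\end{tabular}
\medskip
\caption{The start of a sorted allocation for $f(a)=\frac23$ and $f(b)=\frac13$.}
\label{table:sorted}
\end{table}

The obstruction behind the lower bounds is as follows. Ideally $\iota(w)$ would equal $1/(Hf(w))$. However, many words share the same probability, and they must receive different integers. At discrepancy $D$, the product $f(w)\iota(w)$ hardly changes once $\iota(w)$ is well above $D$. The errors forced at that scale are therefore inherited by all longer words.

To measure these errors, we need the fluctuations of $|\cS_p^*|$. Their connection with $\cZ$ and with Diophantine approximation is well known from the study of tries \cite{FRV10}, \cite[Appendix C]{Jan20}, Tunstall codes \cite{DRS10}, self-similar strings \cite{LvF13}, and Kakutani partitions \cite{DI12,PS21}. We borrow the contour method from this literature and prove the particular estimates that we need.

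\subsection{Overview}
In \S\ref{sec:ans}, we establish the limits \eqref{eq:limits} and define the sorted allocation. The counting estimates are in \S\ref{sec:counting} and the lower bounds in \S\ref{sec:discrepancy}. In \S\ref{sec:algorithms}, we construct the tables and complete the proofs of Theorems~\ref{thm:loss} and~\ref{thm:excess}. In \S\ref{sec:evaluation}, we evaluate the bounds for particular sources, which yields the remaining statements. We close with a discussion in \S\ref{sec:discussion}.

\section{Asymmetric numeral systems}\label{sec:ans}

\subsection{General}
Put $a_s=-\log f(s)$, and let $a_-$ and $a_+$ be the least and greatest of these numbers. For a word $w$, put $\ell(w)=-\log f(w)$. Define
\begin{equation}
W(y)=|\{w\in\cS^*\mid\ell(w)\le y\}|,\qquad R(y)=He^{-y}W(y)-1 .
\end{equation}
Let $\omega=(s_1,s_2,\dots)$ be a sequence of independent symbols with law $f$. The word encoded after $j$ steps is $\omega_j=s_j\cdots s_1$.

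By Wald's identity, the expected number of $j\ge0$ with $\ell(\omega_j)\le y$ lies between $y/H$ and $(y+a_+)/H$ for $y\ge0$. Hence, for every bounded interval $I\subseteq[0,\infty)$,
\begin{equation}\label{eq:wald}
H\sum_{\ell(w)\in I}f(w)=|I|+O(1).
\end{equation}
The upper bound holds for every bounded interval $I\subseteq\RR$. Since $r\ge2$, the random walk $\ell(\omega_j)$ is non-arithmetic, and the renewal theorem \cite[Chapter XI]{Fel71} gives
\begin{equation}\label{eq:blackwell}
R(y)\to0,\qquad H\sum_{y-\ell(w)\in I}f(w)\to|I|\qquad(y\to\infty)
\end{equation}
for every fixed bounded interval $I$. In particular, $W(y)\asymp e^y$ for $y\ge0$.

Now fix an allocation and put
\[
L(w)=Hf(w)\iota(w).
\]
For $N=\iota(sw)$, we have $n(s,N)=\iota(w)+1$. Thus $\iota(sw)>\iota(w)$, and
\begin{equation}\label{eq:step}
L(sw)-L(w)=Hf(w)\bigl(1+d(s,\iota(sw))\bigr).
\end{equation}
If the discrepancy is at most $D$, summing a geometric series gives
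\begin{equation}\label{eq:freeze}
|L(vw)-L(w)|\le c_0(D+1)f(w)\qquad(v,w\in\cS^*),
\end{equation}
where $c_0=H/(1-\max_s f(s))$. So $L(\omega_j)$ converges uniformly to a continuous function $L=L(\omega)$ on the compact space $\cS^{\mathbb N}$, and
\begin{equation}\label{eq:L-lower}
L(\omega)\ge f(\omega_j)\bigl(H\iota(\omega_j)-c_0(D+1)\bigr).
\end{equation}
As $\iota(\omega_j)\ge j$, the function $L$ is positive, and hence bounded away from zero.

\subsection{Entropy loss and relative excess}
Let
\[
\gamma(u)=e^{-u}-1+u.
\]
This function is non-negative, and $\gamma(u)\sim u^2/2$ as $u\to0$.

\begin{proposition}\label{prop:limits}
If $r\ge2$ and $A$ has finite discrepancy, then the limits \eqref{eq:limits} exist, and
\[
\EE[1/L]=1,\qquad \EL(A)=\EE\log L=\EE\,\gamma(\log L),\qquad \RE(A)=\max_\omega L(\omega).
\]
\end{proposition}

\begin{proof}
For $z>1$, the bijectivity of $\iota$ gives
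\[
\sum_{N\ge1}N^{-z}=\sum_{w\ne\eps}\bigl(Hf(w)/L(w)\bigr)^z .
\]
Write the words of length at least $j$ as $vw$ with $w\in\cS^j$. By \eqref{eq:freeze}, $L(vw)/L(w)\to1$ uniformly as $j\to\infty$. Also,
\[
\sum_v f(v)^z=\Bigl(1-\sum_s f(s)^z\Bigr)^{-1}\sim\frac1{H(z-1)}\qquad(z\downarrow1).
\]
Multiply by $z-1$, let $z\downarrow1$, and then let $j\to\infty$. This gives $\EE[1/L]=1$.

The expression under the first limit in \eqref{eq:limits} is $\EE\log L(\omega_m)$. It tends to $\EE\log L$, which equals $\EE\,\gamma(\log L)$ because $\EE[1/L]=1$.

Finally,
\[
(1+R(y))\,\RE_A(e^{-y})=\max_{\ell(w)\le y}e^{\ell(w)-y}L(w).
\]
By \eqref{eq:freeze}, the right-hand side is at most $\max_\omega L(\omega)+c_0(D+1)e^{-y}$. Conversely, let $\omega$ maximise $L$ and fix $j$. By \eqref{eq:blackwell}, there are words $v=v(y)$ with $y-o(1)\le\ell(v\omega_j)\le y$. The lower limit of the right-hand side is therefore at least $L(\omega_j)-c_0(D+1)f(\omega_j)$. Now let $j\to\infty$.
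\end{proof}

\begin{remark}\label{rem:bits}
On average over the word length, rounding to whole bits costs the same for all allocations of finite discrepancy. Indeed, for $m\ge j\to\infty$, we have uniformly
\[
\log\iota(\omega_m)=\log\iota(\omega_j)+\ell(s_m\cdots s_{j+1})+o(1).
\]
Since $r\ge2$, we have $\sum_s f(s)e^{2\pi i h a_s/\log2}\ne1$ for every integer $h\ne0$. By Weyl's criterion, the Ces\`aro means of the laws of $\log_2\iota(\omega_m)$ modulo $1$ tend to the uniform law. Hence, in the Ces\`aro sense,
\[
\EE\bigl[\lfloor\log_2\iota(\omega_m)\rfloor+1\bigr]-\frac{mH}{\log 2}\longrightarrow\frac12+\frac{\EL(A)-\log H}{\log2}.
\]
\end{remark}

\subsection{The sorted allocation}\label{sec:sorted}
To \emph{spread} a multiset of $b$ symbols means to arrange it as the first $b$ terms of a sequence satisfying \eqref{eq:tijdeman} for its own relative frequencies. As the bound is less than $1$, these terms have exactly the required multiplicities. If a block of an allocation is spread, then on this block $d(s,\cdot)$ is within $1$ of the linear interpolation of its values at the two ends.

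Let $0=y_0<y_1<\cdots$ be the values taken by $\ell$. For each $i\ge1$, spread the multiset of first letters of the words with $\ell(w)=y_i$. The concatenation of these blocks is the \emph{sorted allocation} $A^\star$. We mark quantities belonging to it with a star. By construction,
\begin{equation}\label{eq:sorted-count}
n^\star(s,W(y)-1)=W(y-a_s)\qquad(y\ge0).
\end{equation}
Thus $\iota^\star(w)<W(\ell(w))$ implies $\iota^\star(sw)<W(\ell(sw))$, and by induction this inequality holds for all words. Since $\iota^\star$ is injective,
\begin{equation}\label{eq:sorted}
\iota^\star\bigl(\{w\mid\ell(w)\le y\}\bigr)=\{0,1,\dots,W(y)-1\}.
\end{equation}
In particular, $\RE_{A^\star}(p)=1-1/|\cS_p^*|$, which is the least possible value.

\section{Counting words}\label{sec:counting}

Let $\varphi(z)=\sum_s f(s)^z$, and write the zeros of $1-\varphi$ as $\rho=1-\delta_\rho+i\tau_\rho$. They lie in a vertical strip, because a single exponential dominates $1-\varphi(z)$ when $|\Re z|$ is large. Jensen's formula on discs centred on $\Re z=2$ shows that every horizontal strip of height $1$ contains $O(1)$ zeros. The triangle inequality gives $\delta_\rho\ge0$, and since $r\ge2$, equality holds only for $\rho=1$. Therefore
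\begin{equation}
V(t)=\sum_{\rho\in\cZ}\frac{e^{-2\delta_\rho t}}{|\rho|^2}
\end{equation}
converges and decreases to $0$. The right-hand side of \eqref{eq:main-loss} is $\frac12V(\log D)$. We also put
\[
\Delta(\tau)=\max_s|e^{i\tau a_s}-1|,
\]
and note that $\Delta(\tau\pm\tau')\le\Delta(\tau)+\Delta(\tau')$ and $\Delta(\tau)\ll|\tau|$.

\begin{lemma}\label{lem:zeros}
There are $\delta_0,\kappa\in(0,1)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\Delta(\tau)$ is sufficiently small, there is a zero $\rho$ with $|\tau_\rho-\tau|\ll\Delta(\tau)$ and $\delta_\rho\ll\Delta(\tau)^2$.
\item Every zero with $\delta_\rho\le\delta_0$ satisfies $\Delta(\tau_\rho)\ll\delta_\rho^{1/2}$, $|\varphi'(\rho)|\ge H/2$, and $\varphi'(\rho)=-H+O(\delta_\rho^{1/2})$. The ordinates of distinct such zeros, including $\rho=1$, differ by at least $\kappa$.
\item For $\Re z\ge1-\delta_0$, we have $|1-\varphi(z)|\gg\min\{1,\operatorname{dist}(z,\cZ\cup\{1\})\}$.
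\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\kappa<\frac12$ such that $|\varphi'(z)+H|\le H/4$ for $|z-1|\le2\kappa$. On this disc, $\varphi(z+i\tau)=\varphi(z)+O(\Delta(\tau))$, and likewise for $\varphi'$. Let $B_\tau$ be the disc of radius $2\kappa$ about $1+i\tau$. If $\Delta(\tau)$ is small, then $|\varphi'+H|\le H/2$ on $B_\tau$, so
\begin{equation}\label{eq:bilip}
|\varphi(z)-\varphi(z')|\ge\tfrac12H|z-z'|\qquad(z,z'\in B_\tau).
\end{equation}
By Rouch\'e's theorem, $B_\tau$ contains exactly one zero $\rho$, and \eqref{eq:bilip} gives $|\rho-1-i\tau|\ll\Delta(\tau)$. Hence $\Delta(\tau_\rho)\ll\Delta(\tau)$. Part (i) now follows from
\[
1=\sum_s f(s)e^{\delta_\rho a_s}\cos(\tau_\rho a_s)\ge e^{\delta_\rho a_-}\bigl(1-\tfrac12\Delta(\tau_\rho)^2\bigr).
\]

For $z=1-\delta+i\tau$ with $|\delta|\le1$, we have
\[
\Delta(\tau)^2\ll1-\Re\varphi(1+i\tau)\ll|1-\varphi(z)|+|\delta|.
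\]
So if $|\delta|$ and $|1-\varphi(z)|$ are both small, then $z$ lies in a disc $B_\tau$ as above. For small $\delta_0\le\kappa$, this proves (ii), and by \eqref{eq:bilip} it proves (iii) for $|\Re z-1|\le\delta_0$. For $\Re z\ge1+\delta_0$, use $|\varphi(z)|\le\varphi(1+\delta_0)<1$.
\end{proof}

For large $t$, part (i) gives the implication
\begin{equation}\label{eq:one-zero}
|\tau|\gg1\ \text{ and }\ \Delta(\tau)\ll t^{-1/2}\quad\Longrightarrow\quad V(t)\gg\tau^{-2}.
\end{equation}
The zeros that matter at $t$ are those in
\[
\cZ_t=\{\rho\in\cZ\mid\delta_\rho\le(\log t)^2/t\}.
\]

\begin{lemma}\label{lem:V}
As $t\to\infty$, we have $V(t)\gg t^{-(r-1)}$, and $V(y)\sim V(t)$ uniformly for $|y-t|\le t^{1/2}$.
\end{lemma}

\begin{proof}
Let $\beta_1,\dots,\beta_r$ be a basis of the additive group generated by the $a_s$. By Dirichlet's theorem, there is an integer $1\le q\ll t^{(r-1)/2}$ such that every $q\beta_i/\beta_1$ is within $t^{-1/2}$ of an integer. Apply \eqref{eq:one-zero} to $\tau=2\pi q/\beta_1$ to obtain the first claim.

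The zeros outside $\cZ_t$ contribute $O(e^{-(\log t)^2})=o(V(t))$ to both $V(y)$ and $V(t)$. For the others, $e^{-2\delta_\rho(y-t)}=1+o(1)$ uniformly.
\end{proof}

We abbreviate
\begin{equation}
B(t)=V(t)^{1/2}(\log t)^{k+1},\qquad \psi(t)=B(t)\,t^{-1/2}\log t .
\end{equation}
By Lemma~\ref{lem:V}, both change by a factor $1+o(1)$ when $t$ changes by at most $t^{1/2}$. The function $\psi$ is eventually decreasing, and $\psi(t)\gg t^{-k/2}$.

\begin{proposition}\label{prop:R}
As $t\to\infty$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $R(t)\ll B(t)$.
\item $R(t)-R(t-a_s)\ll\psi(t)$ for every $s\in\cS$.
\item If $Y\to\infty$ and $Y\le t^{1/2}$, then $\int_t^{t+Y}R(y)^2\,dy\sim YV(t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\theta=t^{-4k}$ and $R_\theta(y)=\theta^{-1}\int_y^{y+\theta}R$. The Laplace transform of $W$ is $1/(z(1-\varphi(z)))$ for $\Re z>1$. Laplace inversion gives
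\[
1+R_\theta(y)=\frac1{2\pi i}\int_{\Re z=2}\frac{Hg(z)e^{(z-1)y}}{z(1-\varphi(z))}\,dz,\qquad g(z)=\frac{e^{\theta(z-1)}-1}{\theta(z-1)} .
\]
Here $g(z)\ll\min\{1,1/(\theta|z|)\}$ for $\frac12\le\Re z\le2$, so the integral converges absolutely.

Put $\delta_1=\min\{\delta_0,\kappa\}/10$. We move the contour to $\Re z=1-\delta_1$, passing on the left of any disc of radius $\delta_1/2$ about a zero that this line meets. By Lemma~\ref{lem:zeros}, these discs are disjoint, and $|1-\varphi|\gg1$ both on the new contour and on suitable horizontal segments of arbitrarily large height. The residue at $1$ is $1$. For $|y-t|\le2t^{1/2}$, the new integral and the residues at zeros in $\cZ\setminus\cZ_t$ contribute $O(\theta^{-1}e^{-(\log t)^2/2})=O(\theta)$. In this range, therefore,
\begin{equation}\label{eq:explicit}
R_\theta(y)=\sum_{\rho\in\cZ_t}b_\rho e^{(\rho-1)(y-t)}+O(\theta),\qquad b_\rho=-\frac{H}{\varphi'(\rho)}\cdot\frac{g(\rho)e^{(\rho-1)t}}{\rho}.
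\end{equation}

We claim that
\begin{equation}\label{eq:b}
\sum_{\rho\in\cZ_t}|b_\rho|^2\sim V(t),\qquad \sum_{\rho\in\cZ_t}|b_\rho|\ll B(t).
\end{equation}
Uniformly on $\cZ_t$, we have $-H/\varphi'(\rho)=1+o(1)$, and also $g(\rho)=1+o(1)$ if $|\rho|\le\theta^{-1/2}$. The zeros with $|\rho|>\theta^{-1/2}$ contribute $O(\theta^{1/2})=o(V(t))$ to both sides of the first claim, which follows.

For the second claim, note that for $\rho\in\cZ_t$ each $e^{i\tau_\rho a_s}$ lies in an arc of length $O(t^{-1/2}\log t)$ about $1$. We may thus split $\cZ_t$ into $O((\log t)^k)$ classes, within each of which $\Delta(\tau_\rho-\tau_{\rho'})\le t^{-1/2}$. By Lemma~\ref{lem:zeros}(ii) and \eqref{eq:one-zero}, the ordinates in one class are $T$-separated for some $T\gg V(t)^{-1/2}$. At most two of them have $|\tau_\rho|<T$, and for these $|b_\rho|\ll V(t)^{1/2}$ by the first claim. The rest of the class contributes
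\[
\ll\sum_{j\ge1}\frac1{jT}\min\Bigl\{1,\frac1{\theta jT}\Bigr\}\ll V(t)^{1/2}\log t .
\]
This proves \eqref{eq:b}.

\emph{Part (i).} Since $W$ is non-decreasing and $R$ is bounded,
\[
R_\theta(t-\theta)-O(\theta)\le R(t)\le R_\theta(t)+O(\theta).
\]
Now use \eqref{eq:explicit} and \eqref{eq:b}.

\emph{Part (ii).} Let $F(y)=R(y)-R(y-a_s)$. On $\cZ_t$, we have $1-e^{-(\rho-1)a_s}\ll t^{-1/2}\log t$. So the mean of $F$ over $[t,t+\theta]$ is $O(\psi(t))$, by \eqref{eq:explicit} and \eqref{eq:b}. It remains to show that $F(y)-F(t)\ll\psi(t)$ on this interval. Between jumps, $F'=-F=O(1)$. The jumps in $(t,y]$ add up to
\[
H\sum_{t<\ell(w)\le y}f(w)\Bigl(1-\frac{\mathbf 1[w\text{ begins with }s]}{f(s)}\Bigr)
=H\sum_{t<\ell(w)\le y}f(w)\Bigl(1-\frac{\pi_s(w)}{f(s)}\Bigr),
\]
where $\pi_s(w)$ is the proportion of letters of $w$ equal to $s$. The equality comes from averaging over the rearrangements of $w$. All these words have length $\asymp t$. By Hoeffding's inequality, applied to each length, those with $|\pi_s(w)-f(s)|>t^{-1/2}\log t$ contribute $O(te^{-c(\log t)^2})$ for some $c>0$. The others contribute $O(\psi(t))$, because by (i),
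\[
H\sum_{t<\ell(w)\le t+\theta}f(w)=R(t+\theta)-R(t)+O(\theta)\ll B(t).
\]

\emph{Part (iii).} We have $R(y)-R_\theta(y)=O(\theta)$ unless $(y,y+\theta]$ contains a value of $\ell$, in which case the difference is $O(1)$. A unit interval in $[0,2t]$ contains $O(t^{k-1})$ such values. The mean square of $R-R_\theta$ over $[t,t+Y]$ is therefore $O(\theta t^{k-1})=o(V(t))$.

The mean value theorem of Montgomery--Vaughan \cite{MV74} states that
\[
\int_0^Y\Bigl|\sum_j c_je^{i\tau_ju}\Bigr|^2du=\bigl(Y+O(1/\kappa)\bigr)\sum_j|c_j|^2
\]
for $\kappa$-separated real numbers $\tau_j$ and absolutely summable $c_j$. Put $u=y-t$ in \eqref{eq:explicit}, expand $e^{-\delta_\rho u}$ as a power series, and apply the theorem to each power of $u$. The term of degree zero has $L^2[0,Y]$-norm $(1+o(1))(YV(t))^{1/2}$. The term of degree $j\ge1$ has norm
\[
\ll\frac1{j!}\Bigl(\frac{Y(\log t)^2}{t}\Bigr)^j(YV(t))^{1/2}.
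\]
These norms sum to $o((YV(t))^{1/2})$, which proves (iii).
\end{proof}

\begin{corollary}\label{cor:sorted}
The sorted allocation satisfies $d^\star(s,N)\ll N\psi(\log N)$ as $N\to\infty$.
\end{corollary}

\begin{proof}
By \eqref{eq:sorted-count},
\[
d^\star(s,W(y)-1)=\frac{f(s)e^y}{H}\bigl(R(y)-R(y-a_s)\bigr)-f(s)\ll e^y\psi(y).
\]
If $W(y_{i-1})-1\le N\le W(y_i)-1$, then both $y_{i-1}$ and $y_i$ are $\log N+O(1)$. The claim follows because the block is spread.
\end{proof}

\section{Discrepancy}\label{sec:discrepancy}

We now prove three lower bounds. They use nothing about the allocation except the size of $d(s,N)$.

\subsection{Entropy loss}
For any allocation, put
\[
x(w)=\log\bigl(H(\iota(w)+1)\bigr),\qquad u(w)=x(w)-\ell(w)=\log\bigl(L(w)+Hf(w)\bigr).
\]
We regard the allocation as moving the points $\ell(w)$ onto the grid $\{\log(Hn)\mid n\ge1\}$, at a cost of $f(w)\gamma(u(w))$ for the word $w$. As is usual for transport on a line, we split the cost according to the levels crossed. Let
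\[
K(u,\nu)=\begin{cases}e^{-\nu}(u-\nu)_+,&\nu\ge0,\\ e^{-\nu}(\nu-u)_+,&\nu<0.\end{cases}
\]
Then $K(u,\cdot)$ is non-negative, is supported between $0$ and $u$, and has integral $\gamma(u)$. The cost at level $y$ is
\begin{equation}\label{eq:J}
\begin{aligned}
J(y)&=H\sum_wf(w)K\bigl(u(w),y-\ell(w)\bigr)\\
&=He^{-y}\Bigl(\sum_{\ell(w)\le y}(x(w)-y)_++\sum_{\ell(w)>y}(y-x(w))_+\Bigr).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:J}
Every allocation satisfies $J(y)\ge J^\star(y)$ for all $y$. As $y\to\infty$,
\[
J^\star(y)=\bigl(\tfrac12+o(1)\bigr)R(y)^2+O(e^{-y}).
\]
\end{lemma}

\begin{proof}
The bracket in \eqref{eq:J} equals
\[
\sum_{\ell(w)\le y}(x(w)-y)+\sum_{n\ge1}(y-\log(Hn))_+ .
\]
The second sum does not depend on the allocation. By \eqref{eq:sorted}, the first is least for $A^\star$. For $A^\star$, the bracket is the sum of $|\log(He^{-y}n)|$ over the integers $n$ between $e^y/H$ and $W(y)$, with the lower endpoint excluded. So $J^\star(y)$ is, up to $O(e^{-y})$, the integral $\int_1^{1+R(y)}\log\lambda\,d\lambda$. The claim follows since $R(y)\to0$.
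\end{proof}

\begin{proposition}\label{prop:lower-loss}
As $D\to\infty$, we have $\EL_D\ge(\frac12-o(1))V(\log D)$.
\end{proposition}

\begin{proof}
Let $A$ have discrepancy at most $D$. All estimates below are uniform in $A$. Put $t=\log D$, $Y=t^{1/4}$, and $\xi=e^{-Y/2}$.

Call a word $w$ \emph{large} if $\iota(w)\ge D/\xi$. If $w$ is large, so is every $vw$. Let $\cC$ be the finite set of large words with no large proper suffix. Every large word is uniquely of the form $vw$ with $w\in\cC$. Every sequence $\omega$ has exactly one $\omega_j$ in $\cC$, which we denote by $\omega^\circ$. By \eqref{eq:freeze},
\begin{equation}\label{eq:frozen}
u(vw)=u(w)+O(\xi)\quad(w\in\cC),\qquad \log L(\omega)=u(\omega^\circ)+O(\xi).
\end{equation}
Since $|\gamma'(u)|\le1+e^{-u}$ and $\EE[1/L]=1$, Proposition~\ref{prop:limits} gives
\begin{equation}\label{eq:cut}
\sum_{w\in\cC}f(w)\gamma(u(w))=\EE\,\gamma(u(\omega^\circ))=\EL(A)+O(\xi).
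\end{equation}

Let $y\in I=[t+Y,t+2Y]$, and consider the second expression in \eqref{eq:J}. There are $O(D/\xi)$ words that are not large, and each has $|x(w)-y|\ll t$. They contribute $O(\xi t)$ to $J(y)$. A word has a non-zero term only if $\ell(w)\le y$ or $x(w)<y$, so the bracket has $O(e^y)$ non-zero terms. By \eqref{eq:frozen}, replacing $x(vw)$ with $\ell(vw)+u(w)$, for $w\in\cC$, changes each term by $O(\xi)$. Therefore
\[
J(y)\le H\sum_{w\in\cC}f(w)\sum_{v}f(v)K\bigl(u(w),y-\ell(w)-\ell(v)\bigr)+O(\xi t).
\]
Integrating over $I$, and using \eqref{eq:wald} and \eqref{eq:cut}, we obtain
\begin{align*}
\int_IJ(y)\,dy&\le\sum_{w\in\cC}f(w)\int_\RR K(u(w),\nu)\;H\!\!\sum_{\ell(v)\in I-\ell(w)-\nu}\!\!f(v)\;d\nu+O(\xi tY)\\
&\le(Y+O(1))\,\EL(A)+O(\xi tY).
\end{align*}
By Lemma~\ref{lem:J}, Proposition~\ref{prop:R}(iii), and Lemma~\ref{lem:V}, the left-hand side is at least $(\frac12-o(1))YV(t)$. Finally, $\xi t=o(V(t))$ by Lemma~\ref{lem:V}.
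\end{proof}

\subsection{Relative excess}
Put $G(t)=\sup_{y\ge t}R(y)$. The right-hand side of \eqref{eq:main-excess} is $G(\log D)$.

\begin{proposition}\label{prop:lower-excess}
For large $t=\log D$, we have $\RE_D\ge1+G(t)-O(\psi(t)\log t)$.
\end{proposition}

\begin{proof}
Let $A$ have discrepancy at most $D$. For every $y\ge0$, some word with $f(w)\ge e^{-y}$ has $\iota(w)\ge W(y)-1$. By \eqref{eq:L-lower} and Proposition~\ref{prop:limits},
\[
\RE(A)\ge e^{-y}\bigl(H(W(y)-1)-c_0(D+1)\bigr)=1+R(y)-O(De^{-y}).
\]
(If the bracket is negative, this is trivial.) Given $y\ge t$, fix a symbol $s$ and apply this inequality at $y+ja_s$, where $j=\lceil(k\log t)/a_s\rceil$. The error term is then $O(t^{-k})=O(\psi(t))$. By Proposition~\ref{prop:R}(ii), $R(y+ja_s)\ge R(y)-O(\psi(t)\log t)$. Take the supremum over $y\ge t$.
\end{proof}

\subsection{Unbounded discrepancy}
Summing \eqref{eq:step} in absolute value is too wasteful for Theorem~\ref{thm:threshold}. We gain cancellation by following the decoder, along which the identity $\sum_sd(s,N)=0$ produces a martingale.

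\begin{theorem}\label{thm:martingale}
Let $r\ge2$. Suppose that $|d(s,N)|\le N\eta(\log N)$ for all $s\in\cS$ and $N\ge1$, where $\eta$ is non-increasing. If $\liminf_{p\to0}\RE_A(p)\le1$, then for all large $t$,
\[
\int_t^\infty\eta(y)^2\,dy\gg V(t).
\]
\end{theorem}

\begin{proof}
We may assume that the integral converges. Fix a large $t$, and let $y\to\infty$ along a sequence on which $\RE_A(e^{-y})\to1$. Such a sequence exists because $\RE_A(p)\ge1-1/|\cS_p^*|$. In this proof, $o(\cdot)$ refers to this limit. Put
\[
X=1+\max\{\iota(w)\mid\ell(w)\le y\},\qquad X_v=|\{w\mid\iota(vw)<X\}|.
\]
Then $X=W(y)+o(e^y)$ and $X_v\ge W(y-\ell(v))$. For fixed $v$, the number $\iota(vw)$ is an increasing function of $\iota(w)$. Hence $\iota(vw)<X$ if and only if $\iota(w)<X_v$. By \eqref{eq:iota}, it follows that
\begin{equation}\label{eq:decode}
X_{vs}=n(s,X_v-1)\qquad\text{whenever }X_v\ge1.
\end{equation}
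Define
\[
M(v)=He^{\ell(v)-y}\Bigl(X_v+\frac1{k-1}\Bigr).
\]
Then $M(\eps)=1+o(1)$. If $X_v\ge1$, then $\sum_sX_{vs}=X_v-1$, and so $\sum_sf(s)M(vs)=M(v)$.

Let $v_j=s_1\cdots s_j$, with independent letters of law $f$. Let $T$ be the first $j$ for which $y-\ell(v_j)\le t$ or $M(v_j)>2$. This is a bounded stopping time, and $M(v_{\min\{j,T\}})$ is a martingale. For $v=v_j$ with $j<T$, we have $X_v-1\asymp e^{y-\ell(v)}$. Thus, by \eqref{eq:decode},
\[
|M(vs)-M(v)|\ll e^{\ell(v)-y}\bigl(|d(s,X_v-1)|+1\bigr)\ll\eta(y-\ell(v)-c_1)+e^{\ell(v)-y},
\]
where $c_1$ depends only on $f$. The numbers $y-\ell(v_j)$ with $j<T$ exceed $t$ and are $a_-$-separated. With $c_2=c_1+a_-$, the orthogonality of the increments gives
\begin{equation}\label{eq:variance}
\EE\,(M(v_T)-1)^2\ll\int_{t-c_2}^\infty\eta^2+e^{-2t}+o(1).
\end{equation}

Let $\mathcal V=\{v\mid t-a_-<y-\ell(v)\le t\}$. Every proper prefix $v'$ of a word in $\mathcal V$ has $y-\ell(v')>t$. In particular, $\mathcal V$ is prefix-free, so the sets
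\[
\{vw\mid\iota(vw)<X,\ \ell(vw)>y\}\qquad(v\in\mathcal V)
\]
are disjoint. Their sizes are $X_v-W(y-\ell(v))$, and these add up to at most $X-W(y)=o(e^y)$. As $f(v)\le e^{t-y}$ on $\mathcal V$, the words $v\in\mathcal V$ with $X_v\ne W(y-\ell(v))$ have total probability $o(1)$.

Every other $v\in\mathcal V$ has $M(v)=1+R(y-\ell(v))+O(e^{-t})$. If the random sequence begins with such a word, then either $v_T=v$ or $M(v_T)>2$. In both cases,
\[
R(y-\ell(v))^2\ll(M(v_T)-1)^2+e^{-2t}.
\]
So $\sum_{v\in\mathcal V}f(v)R(y-\ell(v))^2$ also satisfies the bound \eqref{eq:variance}. The function $R$ is piecewise continuous, and letting $y\to\infty$ with the help of \eqref{eq:blackwell} gives
\[
\int_{t-a_-}^tR^2\ll\int_{t-c_2}^\infty\eta^2+e^{-2t}.
\]
Replace $t$ with $t+c_2+ja_-$ and average over $1\le j\le t^{1/4}$. Proposition~\ref{prop:R}(iii) and Lemma~\ref{lem:V} yield $V(t)\ll\int_t^\infty\eta^2+e^{-2t}$, and the last term is $o(V(t))$.
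\end{proof}

\begin{corollary}[First part of Theorem~\ref{thm:threshold}]
If $r\ge2$ and \eqref{eq:threshold} holds, then $\liminf_{p\to0}\RE_A(p)>1$.
\end{corollary}

\begin{proof}
Take $\eta(t)=\sup_{N\ge e^t}\max_s|d(s,N)|/N=o(t^{-r/2})$. Then $\int_t^\infty\eta^2=o(t^{1-r})$, which is $o(V(t))$ by Lemma~\ref{lem:V}. So the conclusion of Theorem~\ref{thm:martingale} fails.
\end{proof}

\section{Algorithms}\label{sec:algorithms}

Let $D$ be large, $t=\log D$, and $N_0=\lfloor D/2\rfloor$. Write down the first $N_0$ entries of $A^\star$, and continue in one of the following two ways.
\begin{enumerate}[label=(\alph*)]
\item For general $f$, append an infinite sequence satisfying \eqref{eq:tijdeman} for $f$.
\item If every $f(s)D$ is an integer, spread $f(s)D-n^\star(s,N_0)$ copies of each symbol $s$ over the next $D-N_0$ places. Repeat the resulting table periodically.
\end{enumerate}
We call either result a \emph{truncated allocation}. We have
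\[
\max_{N\le N_0}|d^\star(s,N)|\ll D\psi(t).
\]
This follows from Corollary~\ref{cor:sorted} if $\log N\ge t-t^{1/2}$, and from $|d^\star(s,N)|\le N$ otherwise. In particular, the multiplicities in (b) are non-negative. In both cases the discrepancy is $O(D\psi(t))$, which is less than $D$.

\begin{proposition}\label{prop:upper}
As $t=\log D\to\infty$, a truncated allocation $A$ satisfies
\[
\max_\omega|\log L(\omega)|\ll B(t),\qquad \RE(A)\le1+G(t)+O(\psi(t)),\qquad \EL(A)\le\bigl(\tfrac12+o(1)\bigr)V(t).
\]
\end{proposition}

\begin{proof}
We omit the argument $t$ from $B$, $\psi$, and $V$. Choose $t_0=t-O(1)$ with $W(t_0)\le N_0$. On words with $\ell(w)\le t_0$, the maps $\iota$ and $\iota^\star$ agree. For these words, \eqref{eq:sorted} gives
\begin{equation}\label{eq:sandwich}
\lim_{y\uparrow\ell(w)}R(y)\le L(w)-1\le R(\ell(w)).
\end{equation}
Since the discrepancy is $O(D\psi)$, inequality \eqref{eq:freeze} gives
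\begin{equation}\label{eq:late}
L(\omega)=L(\omega_j)+O(\psi)\qquad\text{if }\ell(\omega_j)\ge t_0-a_+.
\end{equation}
Every $\omega$ has an index $j$ with $t_0-a_+<\ell(\omega_j)\le t_0$. The first claim thus follows from \eqref{eq:sandwich} and Proposition~\ref{prop:R}(i). For the same $j$, a bounded number of applications of Proposition~\ref{prop:R}(ii) gives $R(\ell(\omega_j))\le G(t)+O(\psi)$. This proves the second claim.

For the third, let $Y=t^{1/4}$. If $t_0-Y\le\ell(\omega_j)<t_0-a_+$, then $\iota(\omega_{j+1})\le N_0$ and $\iota(\omega_{j+1})\asymp1/f(\omega_j)$. By \eqref{eq:step} and Corollary~\ref{cor:sorted}, we then have $L(\omega_{j+1})-L(\omega_j)\ll\psi$. There are $O(Y)$ such steps. Together with \eqref{eq:late}, this shows that $u(\omega_j)=\log L(\omega)+O(Y\psi)$ whenever $\ell(\omega_j)\ge t_0-Y$. Both sides are $O(B)$, and
\[
BY\psi=Vt^{-1/4}(\log t)^{2k+3}=o(V).
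\]
Both sides are also uniformly $o(1)$, by \eqref{eq:sandwich}, \eqref{eq:late}, and $R(y)\to0$. Since $\gamma'(u)\ll|u|$ for $|u|\le1$, we obtain, uniformly,
\begin{equation}\label{eq:gamma-const}
\gamma(u(\omega_j))=\gamma(\log L(\omega))+o(V)\qquad\text{if }\ell(\omega_j)\ge t_0-Y.
\end{equation}

Put $I=[t_0-Y,t_0]$ and $I'=[t_0-Y+a_++1,\,t_0-1]$. If $\ell(w)\in I'$, then $u(w)=u^\star(w)$ and $|u(w)|\le1$. So the function $y\mapsto K(u^\star(w),y-\ell(w))$ is supported in $I$, and
\[
\int_IJ^\star(y)\,dy\ge H\sum_{\ell(w)\in I'}f(w)\gamma(u(w))=H\,\EE\sum_{j:\,\ell(\omega_j)\in I'}\gamma(u(\omega_j)).
\]
Let $\omega^\circ$ now be the first $\omega_j$ with $\ell(\omega_j)\ge t_0-Y$. By \eqref{eq:gamma-const}, each summand on the right is $\gamma(u(\omega^\circ))+o(V)$. Conditionally on $\omega^\circ$, the expected number of summands is $(Y+O(1))/H$, by \eqref{eq:wald}. Using \eqref{eq:gamma-const} once more, we find
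\[
\int_IJ^\star(y)\,dy\ge(Y-O(1))\,\EL(A)-o(YV).
\]
The left-hand side is $(\frac12+o(1))YV$, by Lemma~\ref{lem:J}, Proposition~\ref{prop:R}(iii), and Lemma~\ref{lem:V}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:loss} and~\ref{thm:excess}]
Propositions~\ref{prop:lower-loss} and~\ref{prop:upper} give $\EL_D\sim\frac12V(t)$, which is \eqref{eq:main-loss}. Propositions~\ref{prop:lower-excess} and~\ref{prop:upper} give
\begin{equation}\label{eq:RE-G}
\RE_D-1=G(t)+O(\psi(t)\log t),
\end{equation}
and the same estimate holds for $\RE(A)-1$ when $A$ is a truncated allocation.

For such an $A$, let $U=\log L$. We have seen that $\max|U|\ll B(t)$ and $\max|U|=o(1)$. Since $\EE U=\EL(A)\ge0$, we have $\EE|U|\le2\EE U_+\le2\max U$. Hence
\[
V(t)\ll\EL(A)=\EE\,\gamma(U)\ll\EE U^2\ll B(t)\max U .
\]
As $\RE(A)=e^{\max U}$, it follows that
\[
V(t)^{1/2}(\log t)^{-k-1}\ll\RE(A)-1\ll V(t)^{1/2}(\log t)^{k+1}.
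\]
The error term in \eqref{eq:RE-G} is of smaller order than the left-hand side here. This proves \eqref{eq:main-excess} and \eqref{eq:main-sqrt}.

A table of length $D$ has discrepancy at most $D$, and construction (b) produces such a table. The statements about tables follow.
\end{proof}

\section{Evaluation}\label{sec:evaluation}

\subsection{Generic and rational sources}
Fix a symbol $s_0$ and put $\alpha_s=a_s/a_{s_0}$. We write $\|\cdot\|$ for the distance to the nearest integer.

\begin{lemma}\label{lem:dioph}
Let $\mu>0$, and suppose that $\max_s\|q\alpha_s\|\gg q^{-\mu}$ for all integers $q\ge1$. Then $V(t)\ll((\log t)^2/t)^{1/\mu}$ as $t\to\infty$.
\end{lemma}

\begin{proof}
If $q$ is an integer nearest to $\tau a_{s_0}/2\pi$, then $\|q\alpha_s\|\ll\Delta(\tau)$ for all $s$. Hence $\Delta(\tau)\gg|\tau|^{-\mu}$ for large $|\tau|$. This extends to all $|\tau|\ge\kappa$, because $\Delta$ is continuous and vanishes only at $0$.

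By Lemma~\ref{lem:zeros}(ii), the difference $\tau$ of the ordinates of two distinct points of $\cZ_t\cup\{1\}$ satisfies $|\tau|\ge\kappa$ and $\Delta(\tau)\ll t^{-1/2}\log t$. These ordinates, which include $0$, are therefore $T$-separated with $T\gg(t^{1/2}/\log t)^{1/\mu}$. So $\cZ_t$ contributes $O(T^{-2})$ to $V(t)$. The other zeros contribute $O(e^{-(\log t)^2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size} and of the second part of Theorem~\ref{thm:threshold}]
Part (i) of the corollary follows from Theorem~\ref{thm:loss} and Lemma~\ref{lem:V}.

The map $f\mapsto(\alpha_s)_{s\ne s_0}$ is a diffeomorphism from the open simplex onto $(0,\infty)^{k-1}$. Its inverse is obtained by solving $\sum_se^{-\alpha_sa_{s_0}}=1$ for $a_{s_0}$. Thus almost every $f$ has $r=k$. By the Borel--Cantelli lemma, almost every $f$ also satisfies the hypothesis of Lemma~\ref{lem:dioph} for every $\mu>1/(k-1)$. For such $f$, Lemmas~\ref{lem:V} and~\ref{lem:dioph} give
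\[
V(t)=t^{-(k-1)+o(1)},\qquad\psi(t)=t^{-k/2+o(1)}.
\]
Part (ii) now follows from Theorems~\ref{thm:loss} and~\ref{thm:excess}. By \eqref{eq:sorted} and Corollary~\ref{cor:sorted}, the allocation $A^\star$ has the properties claimed in Theorem~\ref{thm:threshold}.

If $f$ is rational and $r\ge2$, then some $\alpha_s$ is an irrational quotient of logarithms of rational numbers. Baker's theorem \cite[Theorem 3.1]{Bak75} bounds a non-zero integer linear form in fixed logarithms of algebraic numbers from below by a fixed negative power of its height. It gives $\|q\alpha_s\|\gg q^{-\mu}$ for some $\mu>0$. Hence $t^{-(r-1)}\ll V(t)\ll t^{-c}$ for some $c>0$. Part (iii) follows from the statement about tables in Theorem~\ref{thm:loss}. Tables of bounded length play no role for small $\epsilon$, since $\EL_D$ is non-increasing and, by (i), positive.
\end{proof}

\subsection{Biased binary sources}

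\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $f(a)=1-1/q$ and $f(b)=1/q$. Since $q$ and $q-1\ge2$ are coprime, we have $r=2$. As $V(t)\to0$ and $G(t)\to0$, Proposition~\ref{prop:upper} provides tables with $\RE(A)-1$ and $\EL(A)$ both arbitrarily small.

Now let $A$ have discrepancy at most $1$. By \eqref{eq:step}, $L(\omega_j)$ is non-decreasing in $j$. For $1\le j\le q-1$, we have $f(a^j)\ge1/e$ and $\iota(a^j)\ge j$, so $L(a^j)\ge Hj/e$. Also $Hq\ge\log q$. Taking $j=q-1$ gives
\[
\RE(A)\ge\frac{2}{3e}\log q\ge\frac15\log q.
\]

Let $Z$ be the length of the initial run of $a$'s in $\omega$, capped at $q-1$. Each value less than $q-1$ has probability at most $1/q$. We have $L\ge HZ/e$ if $Z\ge1$, and $L\ge L(b)\ge H/q$ if $Z=0$. Therefore
\[
\EE\log\frac{L}{Hq}\ge-1-\frac{2\log q}{q}+\frac1q\sum_{j=1}^{q-2}\log\frac jq+\log\Bigl(1-\frac1q\Bigr)\ge-4,
\]
where we used $q!\ge(q/e)^q$. By Proposition~\ref{prop:limits}, $\EL(A)\ge\log\log q-4$.
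\end{proof}

\section{Discussion}\label{sec:discussion}

For the encoder \eqref{eq:iota} and any source with $r\ge2$, small discrepancy and short encodings are competing aims. Bounded discrepancy keeps the loss per message bounded, in line with \cite{SDB25}, but it also keeps the loss away from zero. A sufficiently long truncated allocation beats every allocation of discrepancy $1$ in both entropy loss and relative excess. On the other hand, for a fixed rational source, Corollary~\ref{cor:size}(iii) shows that a small loss needs an enormous table, whatever algorithm produces it.

The assumption $r\ge2$ cannot be dropped. For two equally likely symbols, the alternating table has discrepancy $\frac12$ and lists the words by length, so its relative excess tends to $1$.

Our formulas are asymptotic in $D$ and do not give $\EL_1$ or $\RE_1$ for a particular source. We have not tried to optimise the powers of $\log\log D$ in \eqref{eq:main-sqrt}. Finally, the results make no claim about the stream variant, where renormalisation causes a loss at every symbol.

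\end{document}
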